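# Elite Bits in Linear Codes: the Exact Trade-off for Unbiased Messages and the Gain from Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Irregular codes have been described as mixtures in which elite bits withstand more noise while ordinary bits supply rate. We determine what such protection costs in an arbitrary linear code. For unbiased messages, on the binary symmetric channel, on every $q$-ary symmetric channel and on the binary-input Gaussian channel, we prove a Kraft-type inequality valid at every block length. It implies that classes of rates $R_a$ can be decoded at capacities $c_a$ only if $\sum_a R_a/c_a\le 1$. Over finite fields this is the exact region, so linear codes never improve on time sharing. For the two binary channels we prove more: the mutual information of every linear code is a concave function of the capacity. We then consider two classes of biased bits on the binary symmetric channel. Any bias allows linear codes to beat time sharing. No fixed bias allows them to reach a non-trivial point of the Cover–Bergmans boundary, but the whole region is recovered in the limit of strong bias.

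## 1. Introduction

A code is normally designed for one noise level, and its rate is compared with the capacity at that level [1]. Sparse linear codes do very well by this measure. Spatially coupled Gallager codes approach capacity under belief propagation [2]. MacKay–Neal (MN) codes [3] with certain fixed connectivities have recently been proved to attain it, both under optimal decoding and, after coupling, under belief propagation [4, 5].

Irregular constructions raise a second question, since their bits are not all alike. Highly connected bits are corrected first and then help the others [6]. In their study of irregular MN codes, Vicente, Saad and Kabashima [7] called these bits *elite* and the rest *ordinary*. They suggested viewing an irregular code as a mixture of regular ones, with noise tolerance coming from the elite bits and rate from the ordinary ones. They also observed that biasing the message helps practical decoding but puts Shannon's bound out of reach of their codes. One would like to know how much rate and tolerance can be combined in one code, whether a code can do better than a literal mixture, and what bias contributes.

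This is a problem of unequal error protection [8]. Without the restriction to linear codes it is solved by the theory of degraded broadcast channels. On the binary symmetric channel (BSC), the superposition codes of Cover and Bergmans [9, 10] are optimal [11]. They are strictly better than *time sharing*, in which each class gets its own part of the block.

For linear codes, Nakamura, Kabashima, Morelos-Zaragoza and Saad [12] found by the replica method that particular combinations of sparse codes stay within the time-sharing bound. We are not aware of a published proof of this bound for general linear codes. The closest rigorous result we know concerns a different problem: Wu [13] has shown that time sharing is optimal for lossy compression with a linear encoder.

Here we show that the mixture picture is exact for unbiased messages on the $q$-ary symmetric and binary-input Gaussian channels. A symbol that is to be decoded at capacity $c$ costs at least $(\ln q)/c$ channel uses, and these costs add, whatever the construction and the decoder. We then show that bias removes this obstruction on the BSC, completely so only in the limit of strong bias.

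The main argument runs as follows. The derivative of the mutual information with respect to capacity is essentially the generalised EXIT function of [14]. On symmetric channels it is expressed by divergences between the output law and its translates. For a linear code these divergences can be lifted *without loss* to the product law of the noise, where a sharp contraction inequality is available.

Several tools are borrowed. The relation between contraction constants and supporting lines of entropy functionals comes from [15, 16]. We use the one-symbol inequality of Gu and Polyanskiy [17] and the logarithmic Sobolev inequality of Gross [18]. Dimension-free inequalities were applied to general linear codes by Tillich and Zémor [19]. Our construction for strong bias is a modulo 2 analogue of sparse superposition codes [20, 21], analysed with a union bound familiar from group testing [22].

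Section 2 sets out the model and the results. The basic monotonicity theorem is proved in Section 3 for symmetric channels and in Section 4 for the Gaussian channel. Section 5 derives the trade-off between elite and ordinary bits, Section 6 treats biased messages, and Section 7 concludes.

## 2. Linear codes at several noise levels

All entropies are in nats, $h$ is the binary entropy and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence.

Let $\mathbb A$ be a finite abelian group of order $q\ge2$. A *linear code* is a homomorphism $G:\mathbb A^N\to\mathbb A^M$, which sends the message $\xi$ to the codeword $t=G\xi$. This covers all linear codes over finite fields, including Gallager codes and MN codes, for which $G=C_n^{-1}C_s$. We assume neither sparsity nor injectivity.

We consider two families of channels.

* The *$q$-ary symmetric channel* of reliability $\theta\in[0,1]$ outputs $r=t+\zeta$. The noise symbols are independent with law $\pi_\theta=\theta\delta_0+(1-\theta)u$, where $u$ is uniform on $\mathbb A$. Its capacity is $c(\theta)=D(\pi_\theta\|u)$. For $q=2$ this is the BSC with flip rate $f=(1-\theta)/2$, and
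$$c(\theta)=\ln2-h(f)=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}.\tag{1}$$
* The *Gaussian channel*, for $q=2$, outputs $y_i=s\sigma_i+\sqrt s\,n_i$. Here $\sigma_i=(-1)^{t_i}$, the $n_i$ are independent standard normal variables and $s>0$ is the signal-to-noise ratio.

Within each family the capacity $c$ determines the channel. For a subgroup $V\subseteq\mathbb A^M$, let $I_V$ be the mutual information between a uniform element of $V$ and the channel output.

**Theorem 1.** *For every $V$ and in each of these families, $I_V/c$ is a non-increasing function of $c>0$. If $q=2$, then $I_V$ is a concave function of $c$ in both families.*

To describe unequal protection, let the message symbols be independent and identically distributed, with entropy $H_0>0$. Divide them into a fixed number of classes. Class $a$ has $N_a$ symbols and is assigned a channel of capacity $c_a>0$, all from one family.

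The rates $(R_a)$ are *achievable* if there are linear codes with $M\to\infty$ and $N_aH_0/M\to R_a$ for which each class can be estimated, from the output of its own channel, with $o(M)$ expected symbol errors. The achievable set is closed, by a diagonal argument, and convex, by juxtaposition of codes. It is also closed under lowering rates, since a receiver can simulate the contribution of deleted message symbols.

**Theorem 2.** *Let $G$ be any linear code and let $\xi$ be uniform. Assign to each symbol $\xi_j$ a channel of capacity $c_j>0$, all from one of the families above, and let $r^{(j)}$ be the output when $G\xi$ is sent through that channel. Then*
$$\sum_{j=1}^N\frac{I(\xi_j;r^{(j)})}{c_j}\le M.\tag{2}$$
*Consequently, achievable rates for unbiased messages satisfy $\sum_aR_a/c_a\le1$. If $\mathbb A$ is a finite field, all such rates are achievable.*

A code of rate $R$ that saturates Shannon's bound has $I_V/M\to\min(c,R)$. The two branches are its paramagnetic and ferromagnetic phases. The next statement says that these curves generate all others.

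**Corollary 3.** *Fix the BSC or the Gaussian family. For every binary linear code with set of codewords $V$ there is a probability measure $\Lambda$ on $[0,\ln2]$ such that, at all noise levels,*
$$\frac{I_V}{M}=\int\min(c,R)\,d\Lambda(R).\tag{3}$$
*Conversely, every function of this form is a pointwise limit of functions $I_V/M$.*

For biased messages we take the BSC and two classes. Ordinary bits must be decoded at flip rate $f_o$ and elite bits at flip rate $f_e$, where $0<f_o<f_e<1/2$. We write $\theta_a=1-2f_a$ and $c_a=c(\theta_a)$ for $a\in\{o,e\}$. Each message bit equals 1 with probability $p\in(0,1/2]$, and $\mathcal L(p)$ denotes the set of achievable pairs $(R_o,R_e)$.

The time-sharing region is $\mathcal T=\{R_o/c_o+R_e/c_e\le1\}$. The capacity region $\mathcal C$ of unrestricted codes consists of the pairs dominated by a point of the Cover–Bergmans curve
$$R_o=c_o-c(\nu\theta_o),\qquad R_e=c(\nu\theta_e),\qquad 0\le\nu\le1.\tag{4}$$
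Let $\Gamma(p)=\max_{\mathcal L(p)}(R_o/c_o+R_e/c_e)-1$ be the gain over time sharing.

**Theorem 4.** *In this setting $\mathcal T\subseteq\mathcal L(p)\subseteq\mathcal C$, and the following hold.*

*(i) $\mathcal L(p)=\mathcal T$ if and only if $p=1/2$. With $\mu=1-2p$,*
$$\frac{c_o}{\ln 2}\left[\frac{c(\mu\theta_e)}{c_e}-\frac{c(\mu\theta_o)}{c_o}\right]\le\Gamma(p)\le\frac{c_o\,c(\mu)}{c_e\,h(p)}.\tag{5}$$
*In particular $\Gamma(p)$ is of exact order $\mu^2$ as $p\to1/2$.*

*(ii) $\mathcal L(p)\to\mathcal C$ in Hausdorff distance as $p\to0$.*

*(iii) For every $p\in(0,1/2]$, no point of (4) with $0<\nu<1$ belongs to $\mathcal L(p)$.*

## 3. Equilibrium theory

In this section we prove Theorem 1 for the $q$-ary symmetric channel.

Let $T_\lambda$ denote convolution with $\pi_\lambda^{\otimes M}$, so that $T_\lambda T_\theta=T_{\lambda\theta}$. For a strictly positive law $P$ on $\mathbb A^M$, put
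$$\mathcal D(P)=M\ln q-H(P),\qquad \mathcal E(P)=\frac{\partial}{\partial\lambda}\mathcal D(T_\lambda P)\Big|_{\lambda=1}.$$
Write $P^v$ for the translate of $P$ by $v$, and $a_i$ for the vector with $a$ in position $i$ and zeros elsewhere. Differentiation gives
$$\mathcal E(P)=\frac1q\sum_{i=1}^M\sum_{a\in\mathbb A}\sum_x\big(P(x)-P^{a_i}(x)\big)\ln P(x)=\frac1q\sum_{i,a}D(P^{a_i}\|P).\tag{6}$$

For one symbol this is the convex function $\sum_x(P(x)-1/q)\ln P(x)$. In general, the $i$th term of (6) is the average of this function over the conditional laws of symbol $i$ given all the others. Let $P_i$ be the conditional law of symbol $i$ given only the preceding ones. The chain rule and Jensen's inequality give
$$\mathcal D(P)=\sum_i\mathbb E\,\mathcal D(P_i),\qquad\mathcal E(P)\ge\sum_i\mathbb E\,\mathcal E(P_i).\tag{7}$$

Let $P_\theta$ be the output law for a uniform input from $V$. For $0<\theta<1$ it is strictly positive, and
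$$\mathcal D(P_\theta)=Mc(\theta)-I_V,\qquad\theta\frac{d}{d\theta}\mathcal D(P_\theta)=\mathcal E(P_\theta).\tag{8}$$
Up to an additive constant, $\mathcal D(P_\theta)$ is the quenched average of $\ln Z$, where the partition function $Z$ is the probability of the observed syndrome.

### 3.1. A single symbol

Define
$$e(\theta)=\mathcal E(\pi_\theta)=\theta c'(\theta),\qquad\kappa(\theta)=\frac{e'(\theta)}{c'(\theta)}=\frac{\theta e'(\theta)}{e(\theta)}.$$
We use the non-linear logarithmic Sobolev inequality of Gu and Polyanskiy [17, Theorem 1, order 1]. In our normalisation it states that, for a positive law $P$ on $\mathbb A$ and $0\le\tau<1$,
$$\mathcal D(P)=c(\tau)\quad\Longrightarrow\quad\mathcal E(P)\ge e(\tau).\tag{9}$$

**Lemma 5.** *There is $\theta_*\in[0,1)$ such that:*

*(a) $e/c$ is non-increasing on $(0,\theta_*]$;*

*(b) for $\theta_*<\theta<1$, the law $\pi_\theta$ minimises $\mathcal E-\kappa(\theta)\mathcal D$ among positive laws on $\mathbb A$.*

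*For $q=2$ one has $\theta_*=0$, and both $\kappa$ and $e/c$ are strictly increasing.*

*Proof.* Put $\ell=\ln\frac{1+(q-1)\theta}{1-\theta}$. Then $e(\theta)=\frac{q-1}{q}\theta\ell$ and $\theta=(\mathrm e^\ell-1)/(\mathrm e^\ell+q-1)$. Hence
$$\kappa=1+\frac{\mathrm e^\ell+q-2-(q-1)\mathrm e^{-\ell}}{q\ell}=1+\frac1q\int_0^1\big(\mathrm e^{x\ell}+(q-1)\mathrm e^{-x\ell}\big)\,dx.$$
This is strictly convex in $\ell$ and tends to infinity. So $\kappa$ first decreases and then increases. For $q=2$ it equals $1+\sinh\ell/\ell$, and the decreasing part is absent.

The function $g=\kappa c-e$ vanishes at 0, satisfies $g'=\kappa'c$, and tends to $+\infty$ as $\theta\to1$. There is therefore a point $\theta_*$, not smaller than the minimiser of $\kappa$, with $g\le0$ on $(0,\theta_*]$ and $g>0$ on $(\theta_*,1)$. Since $(e/c)'=c'g/c^2$, this proves (a) and the assertions for $q=2$.

Fix $\theta>\theta_*$. The function $\tau\mapsto e(\tau)-\kappa(\theta)c(\tau)$ has derivative $(\kappa(\tau)-\kappa(\theta))c'(\tau)$. It increases on a possibly empty initial interval, then decreases until $\tau=\theta$, and then increases. Its minimum is thus attained at 0 or at $\theta$. The values there are 0 and $-g(\theta)<0$. Together with (9), this proves (b). ∎

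### 3.2. Lifting to the noise

**Lemma 6.** *For every subgroup $V$ and every $v\in\mathbb A^M$, let $J_v(\theta)=D(P_\theta^v\|P_\theta)$. Then $J_v/e$ is non-decreasing on $(\theta_*,1)$.*

*Proof.* Fix $\theta\in(\theta_*,1)$, and put $Q=\pi_\theta^{\otimes M}$ and $\kappa=\kappa(\theta)$. By (7) and Lemma 5(b), $Q$ minimises $\mathcal E-\kappa\mathcal D$ among positive laws on $\mathbb A^M$.

For a smooth functional $F$, write
$$B_F(P)=F(P)-F(Q)-\nabla F(Q)\cdot(P-Q).$$
At an interior minimum the linear term vanishes, so $B_{\mathcal E}(P)\ge\kappa B_{\mathcal D}(P)$. Now $B_{\mathcal D}(P)=D(P\|Q)$. Since $T_\lambda$ is linear, also $B_{\mathcal D\circ T_\lambda}(P)=D(T_\lambda P\|T_\lambda Q)$. Differentiating at $\lambda=1$, we obtain for every positive law $P$
$$\frac{\partial}{\partial\lambda}D(T_\lambda P\|T_\lambda Q)\Big|_{\lambda=1}=B_{\mathcal E}(P)\ge\kappa D(P\|Q).\tag{10}$$

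Linearity of the code enters now. Let $U$ denote convolution with the uniform law on $V$, so that $UQ=P_\theta$. The ratio $w=P_\theta^v/P_\theta$ is constant on cosets of $V$. Set $P=wQ$. Then $UP=w\,UQ=P^v_\theta$, so $P$ is a probability law. Moreover $Q$ and $P_\theta$ give the same mass to each coset, and therefore
$$D(P\|Q)=\mathbb E_Q[w\ln w]=\mathbb E_{P_\theta}[w\ln w]=J_v(\theta).$$
The operators $U$ and $T_\lambda$ commute. For $\lambda\le1$, data processing gives
$$J_v(\lambda\theta)=D(UT_\lambda P\|UT_\lambda Q)\le D(T_\lambda P\|T_\lambda Q),$$
with equality at $\lambda=1$. Comparing left derivatives and using (10), we get $\theta J_v'\ge\kappa J_v$. As $\theta e'=\kappa e$, the lemma follows. ∎

### 3.3. Proof of Theorem 1 for symmetric channels

Regard $\Delta=\mathcal D(P_\theta)$ as a function of $c$. By (6) and (8),
$$\frac{d\Delta}{dc}=\frac{\mathcal E(P_\theta)}{e(\theta)}=\frac1q\sum_{i,a}\frac{J_{a_i}(\theta)}{e(\theta)}.$$
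Lemma 6 shows that $\Delta$ is convex in $c$ for $\theta>\theta_*$. If $q=2$ this is the whole range. Then $I_V=Mc-\Delta$ is concave and vanishes at $c=0$, which proves both assertions.

If $\theta_*>0$, consider $0<\theta\le\theta_*$. Each conditional law $P_i$ of the output is a mixture of translates of $\pi_\theta$, so $\mathcal D(P_i)\le c(\theta)$. By (9) and Lemma 5(a),
$$\mathcal E(P_i)\ge\frac{e(\theta)}{c(\theta)}\,\mathcal D(P_i).$$
Summing with (7) gives $c\,d\Delta/dc-\Delta\ge0$. Beyond $\theta_*$ this expression has derivative $c\,d^2\Delta/dc^2\ge0$, so it remains non-negative. Thus $\Delta/c$ is non-decreasing throughout, and $I_V/c$ is non-increasing. The endpoint $\theta=1$ follows by continuity. ∎

## 4. The Gaussian channel

Let $m_i(y)$ be the posterior mean of $\sigma_i$ and let $\epsilon_i=\mathbb E(\sigma_i-m_i)^2$. Let $\epsilon(s)$ be the same error for a single uncoded bit. If the positions are given separate signal-to-noise ratios $s_j$, one has the identities [23, 24]
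$$\frac{\partial I_V}{\partial s_i}=\frac{\epsilon_i}{2},\qquad\frac{\partial\epsilon_i}{\partial s_j}=-\mathbb E\Big(\frac{\partial m_i}{\partial y_j}\Big)^2,\tag{11}$$
where $\partial m_i/\partial y_j$ is the posterior covariance of $\sigma_i$ and $\sigma_j$. Thus $dI_V/dc=\sum_i\epsilon_i/\epsilon$. It suffices to prove that each ratio $\epsilon_i/\epsilon$ is non-increasing in $s$.

If position $i$ vanishes on $V$, then $\epsilon_i=0$. Otherwise we use gauge symmetry to assume that all transmitted spins are $+1$. Then $m_i=\tanh(y_i+L)$, where the cavity field $L$ depends only on the other outputs.

The quantity $\mathrm e^{2L}$ is a likelihood ratio for $\sigma_i$. Multiplying the outputs by the spins of a codeword multiplies $L$ by the $i$th of these spins. It follows that, given $|L|=\ell$, the field equals $\pm\ell$ with probabilities $\mathrm e^{\pm\ell}/(2\cosh\ell)$.

With $n$ standard normal, define
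$$K(a)=\mathrm e^{-s/2}\,\mathbb E\operatorname{sech}(a+\sqrt s\,n),\qquad g(a)=\mathbb E\big(1-\tanh(y_i+a)\big)^2.$$
The density of $y_i$ is $\mathrm e^{y-s/2}$ times the $N(0,s)$ density, and $\mathrm e^x(1-\tanh x)=\operatorname{sech}x$. Hence $\mathrm e^ag(a)=K(a)+K'(a)$. Since $K$ is even, setting $\tau=-K'(\ell)/K(\ell)$ gives
$$\mathrm e^{\pm\ell}g(\pm\ell)=K(\ell)(1\mp\tau),\qquad W(\ell):=\mathbb E\big[g(L)\,\big|\,|L|=\ell\big]=\frac{K(\ell)}{\cosh\ell}.\tag{12}$$
In particular $\epsilon_i=\mathbb E\,W(|L|)$ and $\epsilon=K(0)$. We bound the two contributions to $d\epsilon_i/ds$ separately.

*The bit's own observation.* Let $\langle\cdot\rangle_a$ denote the average over $x$ with density proportional to $\operatorname{sech}(x)\,\mathrm e^{-(x-a)^2/2s}$. Then $\tau=\langle\tanh x\rangle_\ell$. Differentiating the definition of $K$ gives
$$2s\,\frac{\partial}{\partial s}\ln\frac{K(\ell)}{K(0)}=\ell\tau-\langle x\tanh x\rangle_\ell+\langle x\tanh x\rangle_0.$$
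The law of $|x|$ under $\langle\cdot\rangle_\ell$ is its law under $\langle\cdot\rangle_0$ reweighted by the increasing function $\cosh(\ell|x|/s)$. Since $x\tanh x$ increases with $|x|$, the right side is at most $\ell\tau$. The law of $L$ does not depend on $s_i$. Therefore, with $\ell=|L|$,
$$\frac{\partial\epsilon_i}{\partial s_i}\le\frac{\epsilon'}{\epsilon}\,\epsilon_i+\frac1{2s}\,\mathbb E[W\ell\tau].\tag{13}$$

*The other observations.* Write $\operatorname{Ent}(\phi)=\mathbb E\phi\ln\phi-\mathbb E\phi\,\ln\mathbb E\phi$. For independent Gaussian variables of variance $s$, Gross's inequality [18] states that $\operatorname{Ent}(F^2)\le2s\,\mathbb E|\nabla F|^2$. Apply it to $F=1-m_i$ at fixed $y_i$, and then average over $y_i$. The functional $\operatorname{Ent}$ is convex, and conditioning lowers it on average. Hence
$$2s\sum_{j\ne i}\mathbb E\Big(\frac{\partial m_i}{\partial y_j}\Big)^2\ge\operatorname{Ent}(g(L))\ge\mathbb E\operatorname{Ent}\big(g(L)\,\big|\,|L|\big).$$
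By (12), the conditional entropy functional equals
$$W\Big[\ell\tau+\ln\cosh\ell+\tfrac{1+\tau}2\ln(1+\tau)+\tfrac{1-\tau}2\ln(1-\tau)\Big]\ge W\ell\tau.$$
With (11), this gives $\sum_{j\ne i}\partial\epsilon_i/\partial s_j\le-\mathbb E[W\ell\tau]/2s$.

Adding (13), we obtain $d\epsilon_i/ds\le(\epsilon'/\epsilon)\epsilon_i$. This completes the proof of Theorem 1. ∎

*Remark.* Theorem 1 does not extend to all degraded families of symmetric channels. Let each use of a BSC have flip rate $\delta$ with probability $a$, and a fixed flip rate $f\in(0,1/2)$ otherwise, the choice being known to the receiver. Take the repetition code of length two. As $\delta$ grows from 0, the capacity falls by $ah(\delta)$ and $I_V$ falls by $(2a(1-a)+o(1))h(\delta)$. For small $a$ one has $I_V/c<2(1-a)$, so this degradation lowers $I_V/c$.

## 5. Error-correction: elite vs. ordinary bits

*Proof of Theorem 2.* Number the symbols from the least to the most protected, so that $c_1\ge\dots\ge c_N$. Let $V_j=G(\mathbb A^j\times\{0\})$, with $V_0=\{0\}$.

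Given $\xi_{j+1},\dots,\xi_N$, the codeword is uniform on a coset of $V_j$. By the symmetry of the channel, its conditional mutual information with the output is $I_{V_j}$. The chain rule and the independence of the message symbols give
$$I_{V_j}(c_j)=I(\xi_j;r^{(j)}\mid\xi_{j+1},\dots,\xi_N)+I_{V_{j-1}}(c_j)\ge I(\xi_j;r^{(j)})+I_{V_{j-1}}(c_j).$$
Divide by $c_j$ and apply Theorem 1 to $V_{j-1}$, with the convention $c_0=c_1$:
$$\frac{I_{V_j}(c_j)}{c_j}\ge\frac{I(\xi_j;r^{(j)})}{c_j}+\frac{I_{V_{j-1}}(c_{j-1})}{c_{j-1}}.$$
These inequalities telescope. Since $I_{V_N}(c_N)\le Mc_N$, we obtain (2).

If class $a$ is decoded with $o(M)$ expected errors, Fano's inequality shows that its mutual informations in (2) sum to $N_a\ln q-o(M)$. Hence $\sum_aR_a/c_a\le1$.

Over a finite field, linear codes achieve the capacity of each of our channels [1]. Giving class $a$ its own code on a fraction $R_a/c_a$ of the block proves the last assertion. ∎

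Inequality (2) is an equality for uncoded transmission, whatever the $c_j$. Being valid for each code, it also holds on average over any ensemble, and so for every choice of connectivity distributions.

*Proof of Corollary 3.* The function $I_V/M$ is concave and non-decreasing in $c$, vanishes at 0 and is at most $c$. Its right derivative on $[0,\ln2)$ is therefore non-increasing, with values in $[0,1]$. It can be written as $\Lambda((c,\ln2])$ for a probability measure $\Lambda$, and integration gives (3).

Conversely, take capacity-achieving linear codes of rate $R\in(0,\ln 2)$. For $c>R$ they have $I_V/M\to R$. For $c\le R<c'$, Theorem 1 gives $c\ge I_V(c)/M\ge cR/c'-o(1)$. Letting $c'\downarrow R$ shows that the limit is $\min(c,R)$. Juxtaposing such codes realises finite mixtures, and these approximate every $\Lambda$. ∎

## 6. Biased coding

We now prove Theorem 4. Write the codeword as $G_o\xi_o+G_e\xi_e$. For $a\in\{o,e\}$ let $Y_a=G_o\xi_o+\zeta_a$, where $\zeta_a$ has flip rate $f_a$. Thus $Y_a$ is the output with the elite contribution removed.

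Along a sequence of codes achieving $(R_o,R_e)$, Fano's inequality gives
$$H(\xi_o\mid Y_o)=o(M),\qquad MR_o=H(Y_o)-Mh(f_o)+o(M),\qquad MR_e\le M\ln2-H(Y_e)+o(M).\tag{14}$$
Mrs Gerber's lemma [11] states here that $H(Y_o)\ge M(\ln2-c(\nu\theta_o))$ implies $H(Y_e)\ge M(\ln2-c(\nu\theta_e))$. Hence $\mathcal L(p)\subseteq\mathcal C$.

### 6.1. A general construction

**Lemma 7.** *Let $B$ be any binary $m\times n$ matrix and let $S$ consist of $n$ independent Bernoulli($p$) bits. Put $H_e=H(BS+\zeta_e)$ and $\rho=H(S\mid BS+\zeta_o)$. Then*
$$\frac{\big(nh(p),\ m\ln2-H_e\big)}{m+\rho/c_o}\in\mathcal L(p).$$

*Proof.* We use the usual typical-set argument. Suppose that a message lies with high probability in a list of size $\mathrm e^x$ known to the receiver. Send it through a uniformly random binary matrix with $l$ rows, and suppose the additive noise lies with high probability in a set of size $\mathrm e^y$. A given wrong message and a given noise word explain the output with probability $2^{-l}$. Decoding therefore succeeds with high probability if $x+y-l\ln2\to-\infty$.

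Encode $k$ groups of ordinary bits by $B$, and add a random linear encoding of the elite bits on the same $km$ positions. The elite receiver sees $k$ independent noise blocks of entropy $H_e$. It can thus decode elite messages of entropy $k(m\ln2-H_e)-o(k)$.

The ordinary receiver also decodes the elite bits, after adding noise to a copy of its output, and subtracts their contribution. It is left with a list of $\mathrm e^{k\rho+o(k)}$ conditionally typical ordinary messages. We append $k\rho/c_o+o(k)$ positions carrying a random linear encoding of the ordinary bits, and these resolve the list. ∎

The same typical-set argument achieves $(c_o,0)$ and $(0,c_e)$. By convexity, $\mathcal T\subseteq\mathcal L(p)$.

### 6.2. Weak bias: proof of (i)

Take $m=n=1$ and $B=(1)$ in Lemma 7. Then
$$\ln2-H_e=c(\mu\theta_e),\qquad h(p)=\rho+c_o-c(\mu\theta_o),\qquad \rho\le h(f_o)=\ln2-c_o.$$
The resulting pair satisfies
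$$\frac{R_o}{c_o}+\frac{R_e}{c_e}-1=\frac{1}{1+\rho/c_o}\left[\frac{c(\mu\theta_e)}{c_e}-\frac{c(\mu\theta_o)}{c_o}\right].$$
By Lemma 5, $\theta c'/c$ is strictly increasing. So $c(\mu\theta)/c(\theta)$ is strictly decreasing in $\theta$ for $0<\mu<1$, and the bracket is positive. This proves the lower bound in (5) and the strict gain for $p<1/2$. By (1), as $\mu\to0$ the bracket is asymptotic to $\frac12\mu^2(\theta_e^2/c_e-\theta_o^2/c_o)$, and this coefficient is positive.

For the upper bound put $I_a=I(\xi_o;Y_a)$. Let $\bar I_a$ be its value for the same matrix and an unbiased message. An unbiased message is the sum of a biased one and an independent uniform vector, and revealing that vector restores the biased problem. This can only lower the entropy of the output and the conditional entropy of the message. Hence
$$I_o\le\bar I_o,\qquad I_e\ge\bar I_e-N_o\,c(\mu).$$
Theorem 1 gives $\bar I_e/c_e\ge\bar I_o/c_o$. Substituting in (14), we find
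$$\frac{R_o}{c_o}+\frac{R_e}{c_e}\le1+\frac{R_o\,c(\mu)}{c_e\,h(p)}.$$
Since $R_o\le c_o$, this proves (5) and also $\mathcal L(1/2)=\mathcal T$. ∎

### 6.3. Strong bias: proof of (ii)

Fix $0<\nu<1$ and put $F(\tau)=c_o-c(\nu^\tau\theta_o)$. By (1), $F$ is increasing and concave, with $F(0)=0$. Take $0<R<F(1)$ and $\delta>0$ with $(1+\delta)R<F(1)$. Then
$$F(\tau)>\tau R\qquad\text{for }0<\tau\le1+\delta.\tag{15}$$

Fix a large integer $k$, and set $n=\lfloor k/p\rfloor$ and $m=\lceil nh(p)/R\rceil$. As $p\to0$ we have $m\sim(k/R)\ln n$. Choose the entries of $B$ independently, with $\mathbb E(-1)^{B_{ij}}=\nu^{1/k}$. Let $K$ be the number of ones in $S$.

Averaged over $B$ and $S$, each spin of $BS+\zeta_e$ has mean $\theta_e\,\mathbb E\nu^{K/k}\ge\theta_e\nu$. Therefore
$$\mathbb E_BH_e\le m\big(\ln2-c(\nu\theta_e)\big).\tag{16}$$

To bound $\rho$, reveal $K$ and suppose that $K\le(1+\delta)k$. Decode to the nearest codeword among the messages of weight $K$. A competitor replaces some $j\ge1$ of the true columns by $j$ new ones. There are boundedly many choices for the columns removed, so we may fix one.

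Let $x$ be the sum of the removed columns. After the retained columns are subtracted, the receiver sees $x+\zeta_o$. The entries of $x$ are independent, and the mutual information per position is $F(j/k)$. Each of the at most $n^j$ competing sums has the law of $x$ and is independent of $(x,\zeta_o)$.

The information density of $x$ with $x+\zeta_o$ is $m(F(j/k)+o(1))$ in probability. That of a given competitor exceeds a level $z$ with probability at most $\mathrm e^{-z}$, by Markov's inequality. A competitor at least as close to the output has information density at least as large. Since $n^j=\mathrm e^{m(Rj/k+o(1))}$, (15) shows that the error probability tends to zero.

We have $H(K)=O(1)$, and the entropy of $S$ given $K$ is at most $K\ln n$. Fano's inequality therefore yields
$$\limsup_{p\to0}\frac{\mathbb E_B\rho}{m}\le R\,\limsup_{p\to0}\mathbb E\Big[\frac Kk\,\mathbf 1\{K>(1+\delta)k\}\Big]\le\frac{R(1+\delta)}{\delta^2k}.\tag{17}$$
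The last step uses $x\le(1+\delta)(x-1)^2/\delta^2$ for $x\ge1+\delta$, and $\mathbb E(K/k-1)^2\to1/k$.

Given $\varepsilon>0$, take $k$ large and then $p$ small. By Markov's inequality, (16) and (17) provide a single matrix $B$ with
$$H_e\le(1+\varepsilon)\,m\big(\ln2-c(\nu\theta_e)\big),\qquad\rho\le\varepsilon m.$$
Lemma 7 shows that $\mathcal L(p)$ comes within $O(\varepsilon)$ of $(R,c(\nu\theta_e))$ for all small $p$. Now let $\varepsilon\to0$ and $R\uparrow F(1)$. Since the curve (4) is compact and $\mathcal L(p)$ is closed under lowering rates, (ii) follows. ∎

### 6.4. Fixed bias: proof of (iii)

Suppose that a sequence of codes achieves the point (4) with $0<\nu<1$. We show that $G_o$ is then a sparse matrix plus a matrix of small rank. Such a code has an error floor, which contradicts (14).

*Step 1: near equality in Mrs Gerber's lemma.* Put $\lambda=\theta_e/\theta_o$, $b_0=\nu\theta_o$ and $\eta=e(\lambda b_0)/e(b_0)$. Define
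$$\psi(b)=\eta\,[c(b)-c(b_0)]-[c(\lambda b)-c(\lambda b_0)],\qquad0\le b\le1.$$
Then $\psi'(b)=c'(b)\,[\eta-e(\lambda b)/e(b)]$. Since $\kappa$ is strictly increasing, $e(\lambda b)/e(b)$ is strictly decreasing. So $\psi$ is continuous and non-negative, and vanishes only at $b_0$.

Order the rows of $G_o$ in any way. Let $b_i$ be the absolute value of the conditional mean of $(-1)^{Y_{o,i}}$ given the preceding entries of $Y_o$. We may obtain $Y_e$ by sending $Y_o$ through a BSC of reliability $\lambda$. The chain rule and data processing then give
$$H(Y_o)=M\ln2-\sum_i\mathbb E\,c(b_i),\qquad H(Y_e)\ge M\ln2-\sum_i\mathbb E\,c(\lambda b_i).$$
By (14), there is a number $\Sigma=o(M)$, independent of the ordering, with
$$\sum_i\mathbb E\,\psi(b_i)\le\Sigma.\tag{18}$$
Choose positive integers $k=o(M)$ with $\Sigma/k\to0$. Fix an integer $w$ with $(1-p)^w\le\nu/4$, and fix $\delta>0$.

*Step 2: many rows are sparse modulo a small space.* We claim the following for large $M$, uniformly over sets $\mathcal I$ of at least $\delta M$ rows. There is a space of dimension $o(M)$ such that at least $\nu|\mathcal I|/4$ rows of $\mathcal I$ lie within Hamming distance $w$ of it.

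Place the rows of $\mathcal I$ first, in uniformly random order. By (18), some $i\le k$ has $\mathbb E\psi(b_i)\le\Sigma/k$, where the expectation includes the order. Hence $\mathbb E b_i=b_0+o(1)$. We can thus fix the first $i-1$ rows, forming a matrix $A$, so that $\mathbb Eb_i\ge\frac34\nu\theta_o$ when the $i$th row $g$ is uniform among the remaining rows of $\mathcal I$.

Generate $\xi_o$ by putting each index independently in a set $\Omega$ with probability $2p$, and taking $\xi_o$ uniform on $\Omega$ and zero elsewhere. Say that $g$ is *spanned on $\Omega$* if it agrees on $\Omega$ with an element of the row space of $A$. If it is not, then given $\Omega$ the bit $g\cdot\xi_o$ is uniform and independent of $A\xi_o$. By Jensen's inequality, $\mathbb Eb_i\le\theta_o\Pr(g\text{ is spanned on }\Omega)$.

Being spanned is preserved when $\Omega$ shrinks. If $\Omega_0$ and $\Omega_1$ are independent random sets of density $p$, their union has density at most $2p$, so
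$$\Pr(g\text{ is spanned on }\Omega_0\cup\Omega_1)\ge3\nu/4.\tag{19}$$

Let $X$ index the columns of $A$ that are not in the span of the columns indexed by $\Omega_0$. Scan the columns in order. Each column outside the span of the earlier selected ones is selected with probability $p$, and then raises the rank. The rank is at most $k$, so $\mathbb E|X|\le k/p$.

When $g$ is spanned on $\Omega_0$, choose $a_g$ in the row space of $A$ agreeing with $g$ there, without looking at $\Omega_1$. Call $g$ *good* if $a_g$ exists and $g-a_g$ has at most $w$ ones outside $X$.

Outside $X$, an element of the row space is determined by its values on $\Omega_0$. So the event in (19) forces $g-a_g$ to vanish on $\Omega_1\setminus X$. Given $g$ and $\Omega_0$ with $g$ not good, that event therefore has probability at most $(1-p)^w\le\nu/4$. It follows that $\Pr(g\text{ is good})\ge\nu/2$.

By Markov's inequality, $|X|>8k/(p\nu)$ has probability at most $\nu/8$. Hence some $\Omega_0$ has $|X|\le8k/(p\nu)$ and makes at least a fraction $3\nu/8$ of the remaining rows good. Every good row lies within distance $w$ of the space generated by the rows of $A$ and the unit vectors indexed by $X$. This space has dimension at most $k+|X|=o(M)$, which proves the claim.

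*Step 3: the error floor.* Apply the claim repeatedly to the rows not yet treated. After a number of rounds depending only on $\nu$ and $\delta$, fewer than $\delta M$ rows remain. Putting these into the low-rank part, we obtain
$$G_o=G'+G'',\qquad\operatorname{rank}G'\le\delta M+o(M),$$
where each row of $G''$ has weight at most $w$.

Since $N_o/M\to R_o/h(p)>0$, for large $M$ at least half of the columns of $G''$ have weight at most $d=\lceil3wh(p)/R_o\rceil$. Let $h_d$ be the conditional entropy of a Bernoulli($p$) bit given $d$ independent observations at flip rate $f_o$. It is positive and does not depend on $\delta$.

Revealing $G'\xi_o$ supplies at most $(\operatorname{rank}G')\ln2$ nats. Conditioning each message bit on all the others then gives
$$H(\xi_o\mid Y_o)\ge H(\xi_o\mid G''\xi_o+\zeta_o)-(\operatorname{rank}G')\ln2\ge\tfrac12N_oh_d-\delta M\ln2-o(M).$$
For small $\delta$ this contradicts the first relation in (14). This proves (iii) and completes the proof of Theorem 4. ∎

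## 7. Conclusions

For unbiased messages on the $q$-ary symmetric and binary-input Gaussian channels, no linear construction trades rate for elite protection better than time sharing does. On the two binary channels, the whole mutual information curve of a linear code is that of a mixture of codes saturating Shannon's bound. This confirms the qualitative picture of [7], and extends the bound found for particular ensembles in [12] to all linear codes. Irregularity can improve practical decoding, but it cannot enlarge this region.

Bias, a loss at a single noise level for the codes of [7], becomes a resource when there are two. On the BSC any bias takes linear codes beyond time sharing, and the full superposition region is reached in the limit $p\to0$ and only there.

Two questions remain. We have not found a closed form for $\mathcal L(p)$ at fixed $p<1/2$. Also, while the upper bounds hold for every decoder, the constructions of Section 6 use exhaustive decoding, and it would be useful to realise their gain with belief propagation.
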